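# Limits of *a priori* and *a posteriori* methods for robust counterpart optimization with uncertain objectives and unknown probability distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust solutions can be made less conservative by tightening probabilistic bounds and by re-solving with uncertainty sets adjusted *a posteriori*. We determine how far this can go when the uncertain parameters are independent, bounded objective coefficients and the violation probability $\epsilon<1/2$ is fixed.

For symmetric or zero-mean perturbations, we construct linear models on which every method needs $\exp(\Omega(\delta^{-2}))$ robust counterparts to bring the normalized price of robustness within $\delta$ of its optimum. This holds even if the method chooses arbitrary convex sets adaptively and computes the best possible *a posteriori* bound. Under the exponential time hypothesis, no other algorithm improves the exponent 2.

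Conversely, $\exp(O(\delta^{-2}\ln^3(1/\delta)))$ sets drawn at random *a priori* suffice with high probability, for any compact feasible region and any number of parameters. This covers zero means and means bounded away from the ends of the support. For symmetric perturbations the comparison is with the optimum at level $\epsilon-\delta$, a relaxation that the lower bounds also allow.

## 1. Introduction

A robust counterpart replaces a probabilistic requirement by feasibility over an uncertainty set. Ben-Tal and Nemirovski (2000) and Bertsimas and Sim (2004) related the size of the set to the probability of violation. Li and Floudas (2014) proposed solving a sequence of counterparts, resizing the set each time according to an *a posteriori* bound. Guzman et al. (2016) tightened both kinds of bound for unknown distributions and extended them to uncertain means. They also introduced the normalized price of robustness (NPoR), which is 0 at the nominal objective value and 1 at the worst-case value. Bertsimas et al. (2021) later gave guarantees for general convex sets.

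These works leave open how much can be gained by continuing in this direction. Suppose that the *a posteriori* bound is exact and that the sets may have any shape. How many counterparts must be solved to approach the best NPoR?

The closest earlier results concern chance-constrained optimization. Evaluating a violation probability exactly can be #P-hard (Kleinberg et al., 2000), and Hanasusanto et al. (2015) delineate the tractable ambiguity sets. Hardness of exact evaluation does not exclude approximation in time polynomial in $1/\delta$. For known distributions, Daskalakis et al. (2014) gave a $2^{\mathrm{poly}(1/\delta)}\mathrm{poly}(n)$ scheme for $n$ Bernoulli parameters over the simplex. De (2018) gave an $n^{\tilde O(1/\delta^2)}$ scheme for knapsack problems with bounded kurtosis, which also relaxes the probability level. We know of no earlier matching bounds for linear models with unknown independent perturbations.

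We prove three results for independent, bounded objective perturbations and fixed $\epsilon<1/2$.

1. For symmetric or zero-mean perturbations, $\exp(\Omega(\delta^{-2}))$ counterparts are necessary (Theorem 1).
2. In the same cases there is no fully polynomial approximation scheme unless P = NP, and the exponent 2 is optimal under the exponential time hypothesis (Theorem 2).
3. A random list of $\exp(O(\delta^{-2}\ln^3(1/\delta)))$ sets suffices, with no *a posteriori* information (Theorem 3). Bounded means are allowed if they stay away from the ends of the support. In the symmetric case the benchmark is the optimum at level $\epsilon-\delta$.

The lower bounds come from the jumps in bound (GMF3) of Guzman et al. (2016), which rests on the random walk inequality of Dzindzalieta et al. (2012). Near equal weights, these jumps lift the worst-case quantile above its normal approximation. We show that a perturbation of bounded Euclidean norm removes the excess for all admissible distributions at once. Minimizing the price of robustness then requires maximizing a norm.

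Several ingredients are borrowed. Klartag and Sodin (2012) showed that unequal weights can improve the central limit theorem. Hiding a vertex outside a ball is a standard device in oracle lower bounds (see Brieden et al., 2001), and norm maximization is known to be hard to approximate (Brieden, 2002). Theorem 3 combines color-coding (Alon et al., 1995) with the separation of large and small weights used by Servedio (2007) and in the two schemes above.

## 2. Background

Consider the model

$$\max_{x\in X}\; c^\top x-w(x)^\top\xi,\qquad w(x):=(\hat a_1x_1,\dots,\hat a_nx_n). \tag{1}$$

The region $X$ is nonempty and compact. It may involve integer variables and variables with certain coefficients. The production planning problem of Guzman et al. (2016) has this form.

The $\xi_j$ are independent and supported on $[-1,1]$. Their distributions belong to one of the three classes of that paper:

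- **(S)** each $\xi_j$ is symmetric about 0;
- **(Z)** $\mathbf E[\xi_j]=0$;
- **(M)** $|\mathbf E[\xi_j]|\le\mu_j$, where we assume $\mu_j\le\bar\mu<1$.

In classes (S) and (Z) we set $\mu_j=0$. The best possible *a posteriori* bound and the corresponding quantile are

$$\epsilon^{post}(w,h):=\sup\Pr\{w^\top\xi>h\},\qquad V_\alpha(w):=\min\{h:\epsilon^{post}(w,h)\le\alpha\},$$

where the supremum is over the class. The largest objective value that can be certified for $x$ at level $\alpha$ is $\zeta_\alpha(x):=c^\top x-V_\alpha(w(x))$.

Let $\zeta_N:=\max_X c^\top x$ and $\zeta_{WC}:=\max_X\{c^\top x-\|w(x)\|_1\}$, and assume $\zeta_N>\zeta_{WC}$. Define

$$\mathrm{NPoR}_\alpha(x):=\frac{\zeta_N-\zeta_\alpha(x)}{\zeta_N-\zeta_{WC}},\qquad \mathrm{NPoR}^*_\alpha:=\min_{x\in X}\mathrm{NPoR}_\alpha(x)\le1 .$$

**Definition 1.** A point $x\in X$ is *$\delta$-optimal* if $\mathrm{NPoR}_\epsilon(x)\le\mathrm{NPoR}^*_\epsilon+\delta$. It is *weakly $\delta$-optimal* if $\mathrm{NPoR}_\epsilon(x)\le\mathrm{NPoR}^*_{\epsilon-\delta}+\delta$.

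The first property implies the second, so lower bounds for the weak notion apply to both.

For a compact convex set $U$, put $\rho_U(w):=\max_{\xi\in U}w^\top\xi$. The robust counterpart is

$$\max_{x\in X}\;c^\top x-\rho_U(w(x)). \tag{2}$$

We call $U$ *safe* if $\rho_U\ge V_\epsilon$, that is, if it carries the *a priori* guarantee $\epsilon$.

**Definition 2.** An *iterative method* has access to $X$ only through a solver for (2). In each round it submits any compact convex $U$, safe or not. The solver returns an optimal $x$ and, if $X$ is convex, a scenario $\bar\xi\in U$ that forms a saddle point with $x$. The method may use randomness and unlimited computation, including exact evaluation of $\epsilon^{post}$. Its output need not be one of the solutions it has seen. The solver may break ties arbitrarily.

This includes the algorithm of Li and Floudas (2014) with any probabilistic bounds.

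Throughout, $\epsilon\in(0,1/2)$ is fixed, and constants may depend on $\epsilon$ and $\bar\mu$ only. We write $Z$ for a standard normal variable, $\varphi$ for its density and $\bar\Phi$ for its upper tail. Let $z>0$ satisfy $\bar\Phi(z)=\epsilon$, and put $\kappa:=\varphi(z)/10$.

## 3. Preliminaries

Besides the Berry–Esseen and Hoeffding inequalities, we use three published results.

**(F1)** If $W$ is a sum of $n$ independent Rademacher variables and $m\equiv n \pmod 2$, then $\Pr\{W\ge m\}=\bar\Phi((m-1)/\sqrt n)+o(n^{-1/2})$, uniformly in $m$ (Feller, 1971, Section XVI.4).

**(F2)** If $S$ has mean zero and characteristic function $f$, then for all $\sigma,T>0$ and all $h$ (Feller, 1971, Section XVI.3),

$$|\Pr\{S>h\}-\bar\Phi(h/\sigma)|\le\int_0^T\frac{|f(\theta)-e^{-\sigma^2\theta^2/2}|}{\theta}\,d\theta+\frac4{\sigma T}.$$

**(F3)** Let $S$ be a sum of independent centered variables, each bounded by $2a$ in absolute value, and let $s^2$ be its variance. The Prokhorov distance between $S$ and $sZ$ is at most an absolute constant times $a(1+|\ln a|)$ (Zaitsev, 1987). Hence there is an absolute constant $C_0$ such that, for $\eta<1/2$ and $1/a\ge C_0\eta^{-1}\ln(1/\eta)$,

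$$\Pr\{S>h+\eta\}\le\Pr\{sZ>h\}+\eta,\qquad \Pr\{sZ>h+\eta\}\le\Pr\{S>h\}+\eta\qquad\forall h .$$

The first two lemmas concern general weights. Below, $\chi_j$ denotes independent $\pm1$ variables with means $\mu_j$.

**Lemma 1.** *(i) $V_\alpha$ is continuous and positively homogeneous, depends only on $|w|$, and is nondecreasing in each $|w_j|$. For $w\ge0$, the supremum defining $\epsilon^{post}$ may be restricted to distributions with $\mathbf E[\xi_j]=\mu_j$.*

*(ii) There is $c_0>0$ such that $V_\alpha(w)\ge\mu^\top|w|+c_0\|w\|_2$ for all $\alpha\le\epsilon$.*

*Proof.* (i) Homogeneity is clear, and $|V_\alpha(w)-V_\alpha(w')|\le\|w-w'\|_1$. Each class is closed under multiplying a coordinate by a number in $[-1,1]$, which gives the symmetry and monotonicity. In class (M), replacing $\xi_j$ by $(1-\lambda)\xi_j+\lambda$ for a suitable $\lambda\in[0,1]$ raises its mean to $\mu_j$ and never decreases its value.

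(ii) Let $w\ge0$ and $\|w\|_2=1$. The sum $\sum_jw_j(\chi_j-\mu_j)$ has standard deviation $s\ge(1-\bar\mu^2)^{1/2}$. If $\|w\|_\infty$ is below a small constant, the Berry–Esseen inequality shows that this sum exceeds $zs/2$ with probability greater than $\epsilon$.

Otherwise, take $\xi_j=\chi_j$ in a largest coordinate and $\xi_j=\mu_j$ elsewhere. Then $w^\top\xi\ge\mu^\top w+(1-\bar\mu)\|w\|_\infty$ with probability at least $1/2>\epsilon$. ∎

**Lemma 2.** *In classes (Z) and (M), $V_{\epsilon-\delta}(w)\le V_\epsilon(w)+C\delta\|w\|_2$ for all $w$ and all $\delta$ below a positive constant.*

*Proof.* Let $w\ge0$ and $\|w\|_2=1$. Take any $h$ with $\mu^\top w+c_0/2\le h<V_{\epsilon-\delta}(w)$. There is $\xi$ with means $\mu_j$ and $\Pr\{w^\top\xi>h\}>\epsilon-\delta$.

Obtain $\xi^s$ by independently resetting each $\xi_j$ to 1 with probability $1-e^{-sw_j}$. Let $F$ be the indicator of $w^\top\xi^s>h$, and let $p(s):=\mathbf E[F]$. Let $D_j\ge0$ be the increase in $F$ when $\xi^s_j$ is replaced by 1. Differentiating the product measure gives $p'(s)=\sum_jw_j\mathbf E[D_j]$. Since $F+D_j$ is independent of $\xi_j^s$,

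$$\mathrm{Cov}(\xi_j^s,F)=\mathbf E\big[(\mathbf E[\xi_j^s]-\xi_j^s)D_j\big]\le2\mathbf E[D_j].$$

Also $\mathbf E[w^\top\xi^s]\le\mu^\top w+s$. Thus, for $s\le c_0/4$,

$$p'(s)\ge\tfrac12\mathrm{Cov}(w^\top\xi^s,F)\ge\tfrac12(h-\mu^\top w-s)\,p(s)\ge c_0\,p(s)/8 .$$

As $p(0)>\epsilon-\delta\ge\epsilon/2$, we obtain $p(s)>\epsilon$ at $s=16\delta/(c_0\epsilon)$.

It remains to restore the means. When coordinate $j$ is not reset, replace $\xi_j$ by $\xi_j-\lambda_j(1+\xi_j)$, where

$$\lambda_j:=(e^{sw_j}-1)\frac{1-\mu_j}{1+\mu_j}\le2sw_j\le1 .$$

The resulting variables are independent, lie in $[-1,1]$ and have means $\mu_j$. The weighted sum falls by at most $\sum_j2\lambda_jw_j\le4s$. Hence $V_\epsilon(w)>h-4s$. Let $h$ increase to $V_{\epsilon-\delta}(w)$. ∎

The next two lemmas concern weights near $\mathbf 1=(1,\dots,1)$, in classes (S) and (Z). Call an even integer $n$ *admissible* if there is an even integer $m$ with

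$$3/4\le m-z\sqrt n\le7/8, \tag{3}$$

and then put $R:=m-1/4$. The increments of $z\sqrt n$ tend to zero, so for a suitable $C$ every interval $[n,n+C\sqrt n]$ with $n$ large contains an admissible integer.

**Lemma 3.** *There is a rational $\tau\in(0,1)$ such that, for all large admissible $n$, $V_\epsilon(\mathbf 1+u)>R$ whenever $\sum_ju_j=0$ and $\|u\|_2\le\tau$.*

*Proof.* Take Rademacher variables and let $W=\sum_j\xi_j$. By (3), $m-1\le z\sqrt n-1/8$. So (F1) gives $\Pr\{W\ge m\}\ge\epsilon+\kappa/\sqrt n$.

Given $W$, the $\xi_j$ are exchangeable. Since $\sum_j u_j=0$,

$$\mathbf E[(u^\top\xi)^2\mid W]=\|u\|_2^2\,(1-\mathbf E[\xi_1\xi_2\mid W])\le2\tau^2 .$$

Every atom of $W$ has probability at most $n^{-1/2}$. By Chebyshev's inequality,

$$\Pr\{W\ge m,\;W+u^\top\xi\le R\}\le\frac1{\sqrt n}\sum_{i\ge0}\frac{2\tau^2}{(2i+1/4)^2}\le\frac{34\tau^2}{\sqrt n}.$$

If $34\tau^2<\kappa$, then $\Pr\{W+u^\top\xi>R\}>\epsilon$. ∎

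Call $u$ *$A$-spread* if $\sum_ju_j=0$, $\|u\|_\infty\le2A/\sqrt n$, at least $n/3$ entries are $\ge A/\sqrt n$, and at least $n/3$ entries are $\le-A/\sqrt n$.

A distribution in the class could cancel such a perturbation by shrinking the variables that have larger weights. The next proof shows that this costs too much variance.

**Lemma 4.** *There is an integer $A$ such that, for all large admissible $n$ and all $A$-spread $u$,*

$$V_{\epsilon-\kappa/\sqrt n}(\mathbf 1+u)\le R-1/4 .$$

*Proof.* Put $w:=\mathbf 1+u$ and $h:=z\sqrt n+1/4\le R-1/4$. Let $\xi$ be any member of class (Z), which contains (S), and let $S:=w^\top\xi$. We show that $\Pr\{S>h\}\le\epsilon-\kappa/\sqrt n$.

We choose constants $B$, $T$ and $A$ in this order, and then take $n$ large. All estimates are uniform in $u$ and in the distribution of $\xi$. We have $1/2\le w_j\le2$ and $n\le\|w\|_2^2\le n+4A^2$. Put $d_j:=1-\mathbf E[\xi_j^2]$, $D:=\sum_jd_j$ and $\sigma^2:=\mathrm{Var}\,S$. Then

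$$n-4D\le\sigma^2\le n+4A^2-D/4. \tag{4}$$

*Case 1: $D>B\sqrt n$.* If $\sigma^2\le\epsilon z^2n/2$, Chebyshev's inequality gives $\Pr\{S>h\}\le\epsilon/2$.

Otherwise, (4) gives $\sigma^2\le n-B\sqrt n/5$, so $h/\sigma\ge z+zB/(10\sqrt n)$. By the Berry–Esseen inequality,

$$\Pr\{S>h\}\le\bar\Phi(h/\sigma)+\frac2\sigma\le\epsilon-\frac1{\sqrt n}\left(z\kappa B-\frac{2\sqrt2}{z\sqrt\epsilon}-o(1)\right).$$

Fix $B$ so that $z\kappa B-2\sqrt2/(z\sqrt\epsilon)\ge2\kappa$. This choice does not involve $A$.

*Case 2: $D\le B\sqrt n$.* Now $\sigma/\sqrt n\to1$. Call $j$ *firm* if $d_j\le12B/\sqrt n$. At most $n/12$ indices are not firm. So at least $n/4$ firm indices have $u_j\ge A/\sqrt n$, and at least $n/4$ have $u_j\le-A/\sqrt n$.

Let $f_j$ be the characteristic function of $w_j\xi_j$, and let $f=\prod_j f_j$. Couple $\xi_j$ with a Rademacher variable $\chi_j$ so that $\mathbf E[\chi_j\mid\xi_j]=\xi_j$. Then $\mathbf E|\chi_j-\xi_j|=\mathbf E[1-\chi_j\xi_j]=d_j$.

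Take an independent copy $(\xi_j',\chi_j')$. By Markov's inequality, with probability at least $1/2-1/4$ we have both

$$\chi_j\ne\chi_j'\quad\text{and}\quad|\chi_j-\xi_j|+|\chi_j'-\xi_j'|\le8d_j.$$

For firm $j$, this event places $Y_j:=w_j|\xi_j-\xi_j'|/2$ in the interval $L_j:=[w_j-96B/\sqrt n,\;w_j]$. Since $|f_j(\theta)|^2=1-2\mathbf E[\sin^2\theta Y_j]$,

$$|f_j(\theta)|\le\exp\Big(-\tfrac14\min_{y\in L_j}\sin^2\theta y\Big). \tag{5}$$

Require $A\ge192B$. Write $\theta\in[0,T]$ as $\theta=\pi l+\omega/\sqrt n$, where $l$ is an integer nearest to $\theta/\pi$. If $\omega\ge0$, use the firm indices with $u_j\ge A/\sqrt n$. If $\omega<0$, use those with $u_j\le-A/\sqrt n$.

For these indices and $y\in L_j$, we have $\omega(y-1)\ge0$ and $A/(2\sqrt n)\le|y-1|\le3A/\sqrt n$. Since $\theta y-\pi l=\omega/\sqrt n+\theta(y-1)$,

$$\frac{|\omega|+\theta A/2}{\sqrt n}\le|\theta y-\pi l|\le\frac\pi2+\frac{3AT}{\sqrt n}\le1.8 .$$

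For $|v|\le1.8$ we have $|\sin v|\ge|v|/2$. So (5) yields, for at least $n/4$ firm indices,

$$|f_j(\theta)|\le\exp\left(-\frac{(|\omega|+\theta A/2)^2}{16n}\right). \tag{6}$$

For $\theta\ge\pi/2$, this gives $|f(\theta)|\le e^{-\omega^2/64-A^2/128}$. Summing over the at most $T+1$ values of $l$,

$$\int_{\pi/2}^T\frac{|f(\theta)|}\theta\,d\theta\le\frac{15(T+1)e^{-A^2/128}}{\sqrt n}. \tag{7}$$

The corresponding integral of $e^{-\sigma^2\theta^2/2}$ is exponentially small in $n$.

For $0\le\theta<\pi/2$ we have $\omega=\theta\sqrt n$, so (6) gives $|f_j(\theta)|\le e^{-\theta^2/16}$ for at least $n/4$ firm indices. For the same indices, the normal factors $\psi_j(\theta):=\exp(-w_j^2(1-d_j)\theta^2/2)$ obey the same bound.

For every $j$, $|\mathbf E[\xi_j^3]|=|\mathbf E[\xi_j(1-\xi_j^2)]|\le d_j$. Taylor's theorem then gives $|f_j-\psi_j|\le C(d_j\theta^3+\theta^4)$. Replacing the factors one at a time,

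$$\int_0^{\pi/2}\frac{|f(\theta)-e^{-\sigma^2\theta^2/2}|}\theta\,d\theta\le C\int_0^\infty(D\theta^2+n\theta^3)\,e^{-(n/4-1)\theta^2/16}\,d\theta=O(1/n). \tag{8}$$

Finally, (4) gives $\bar\Phi(h/\sigma)\le\epsilon-2.5\kappa/\sqrt n+O(1/n)$. Combining this with (F2), (7) and (8),

$$\Pr\{S>h\}\le\epsilon-\frac1{\sqrt n}\left(2.5\kappa-\frac4T-15(T+1)e^{-A^2/128}-o(1)\right).$$

Take $T=8/\kappa$, and then $A\ge192B$ so large that $15(T+1)e^{-A^2/128}\le\kappa/2$. ∎

## 4. Lower Bounds

In this section the class is (S) or (Z), and $\tau$ and $A$ are as in Lemmas 3 and 4. For a large admissible $n$ and a nonempty polytope $Q\subset\{u:\sum_ju_j=0,\ \|u\|_\infty\le1\}$, consider the linear model

$$\max\;Rt-\xi^\top x\qquad\text{s.t.}\quad(x,t)\in X(Q):=\{(t(\mathbf 1+u),t):0\le t\le1,\ u\in Q\}. \tag{9}$$

Here $\zeta_N=R$. Also $\zeta_{WC}=0$, because $\|x\|_1=nt$ and $R<n$. Therefore

$$\mathrm{NPoR}_\alpha\big(t(\mathbf 1+u),t\big)=1-t\big(1-V_\alpha(\mathbf 1+u)/R\big).$$

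Let $\kappa':=\min\{\kappa,1/(8z)\}$ and $\delta\le\kappa'/\sqrt n$, so that $\delta<1/(4R)$. Lemmas 3 and 4 give two facts.

- **(a)** Every point with $t=0$ or $\|u\|_2\le\tau$ has $\mathrm{NPoR}_\epsilon\ge1$.
- **(b)** If $Q$ contains an $A$-spread vector, then $\mathrm{NPoR}^*_{\epsilon-\delta}\le1-1/(4R)$. Every weakly $\delta$-optimal point then has $\mathrm{NPoR}_\epsilon<1$.

### 4.1. Methods that solve robust counterparts

**Theorem 1.** *In classes (S) and (Z) there is $c_1>0$ with the following property. For every small $\delta$ there is a finite family of linear models with $\Theta(\delta^{-2})$ uncertain parameters such that every iterative method using at most $N$ solves finds a weakly $\delta$-optimal point with probability at most*

$$(N+1)\exp(-c_1/\delta^2)$$

*on some member of the family.*

*Proof.* Let $n$ be the largest admissible integer with $\delta\le\kappa'/\sqrt n$. In the hyperplane $\sum_ju_j=0$, choose a polytope $Q_0$ that lies between the centered Euclidean balls of radii $\tau/2$ and $\tau$. Let $X_0:=X(Q_0)$. For $s\in\{\pm1\}^{n/2}$, put

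$$u^s:=\frac A{\sqrt n}(s,-s),\qquad y^s:=(\mathbf 1+u^s,1),\qquad X_s:=\mathrm{conv}(X_0\cup\{y^s\}).$$

The $X_s$ form the family. Each has the form (9), and each $u^s$ is $A$-spread.

Let $s$ be uniformly random. We claim that every linear function $\Lambda$ satisfies

$$\Pr\Big\{\Lambda(y^s)>\max_{X_0}\Lambda\Big\}\le\exp\left(-\frac{\tau^2n}{16A^2}\right). \tag{10}$$

Let $v$ be the projection of the $x$-coefficients of $\Lambda$ onto the hyperplane. The event requires $v^\top u^s>\tau\|v\|_2/2$, which is impossible if $v=0$. Otherwise $v^\top u^s$ is a Rademacher sum whose squared coefficients total at most $2A^2\|v\|_2^2/n$, and Hoeffding's inequality gives (10).

For each $U$, fix a saddle point for $X_0$. Let the solver return this same answer for $X_s$ whenever it is still a saddle point. Fix the random choices of the method and run it on $X_0$. This determines at most $N$ answers and an output $\hat y$, none of which depends on $s$.

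An answer with scenario $\bar\xi$ remains a saddle point for $X_s$ unless the event in (10) occurs for $\Lambda(x,t)=Rt-\bar\xi^\top x$. If $\hat y\notin X_0$, choose one further linear function with $\Lambda(\hat y)>\max_{X_0}\Lambda$. Then $\hat y\notin X_s$ unless the event occurs for that function.

Outside these at most $N+1$ events, the run on $X_s$ coincides with the run on $X_0$, and its output is either infeasible or in $X_0$. By (a) and (b), the output is not weakly $\delta$-optimal. Averaging over the random choices of the method gives an $s$ for which the stated bound holds. ∎

**Remark 1.** In the failing runs, no feasible output improves on the worst-case solution.

The same obstruction appears with four parameters for the standard sets.

**Example 1.** Take class (S), $\epsilon=0.3$, and the model

$$\max\;2t-y/5-\xi^\top x\qquad\text{s.t.}\quad x=t\mathbf 1+y\,(1,1,-1,-1),\quad0\le3y\le t\le1 .$$

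Then $\zeta_N=2$ and $\zeta_{WC}=0$.

If $U$ is invariant under permutations, convexity gives $\rho_U(x)\ge\rho_U(t\mathbf 1)$, so every robust optimum has $y=0$. This covers all five sets of Guzman et al. (2016), at every size. Four Rademacher variables sum to at least 2 with probability $5/16>0.3$. Hence $V_{0.3}(\mathbf 1)\ge2$, and all these solutions have NPoR at least 1.

Now take $t=1$ and $y=1/3$, so that $x=(4/3,4/3,2/3,2/3)$. Condition on the absolute values of the four terms $x_j\xi_j$. The largest is at most $4/3$, and the two smallest total at most $4/3$. So the sum exceeds $4/3$ only if the term of largest absolute value is positive and the other three have a positive sum. This has probability at most $1/4$. The certified objective is therefore at least $2-1/15-4/3=3/5$, and the NPoR is at most $0.7$.

### 4.2. Arbitrary algorithms

We now allow the algorithm to read the constraints of the model. The exponential time hypothesis (ETH) implies that 3SAT formulas of size $L$ cannot be decided in time $2^{o(L)}$ (Impagliazzo et al., 2001).

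A *label cover* instance is a bipartite graph with edge set $E$, left and right alphabets, and a map $p_e$ from left labels to right labels for each edge. A labeling satisfies $e=(v,v')$ if $p_e$ sends the label of $v$ to the label of $v'$.

Moshkovitz and Raz (2010) proved the following for each fixed $\beta>0$. A 3SAT formula of size $L$ can be converted in polynomial time into an instance with $|E|\le L^{1+o(1)}$ and alphabets of constant size. If the formula is satisfiable, some labeling satisfies every edge. If it is not, no labeling satisfies more than $\beta|E|$ edges.

**Theorem 2.** *Fix a rational $\epsilon\in(0,1/2)$ and class (S) or (Z). Consider deterministic algorithms that receive $\delta$ and a model (1) with explicit rational linear constraints, and return a weakly $\delta$-optimal point.*

*(i) Unless P = NP, none runs in time polynomial in $1/\delta$ and the input size.*

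*(ii) Under ETH, for every $\gamma\in(0,2)$, none runs in time $\exp(O(\delta^{-2+\gamma}))$ times a polynomial in the input size.*

*Proof.* Apply the reduction with $\beta=\tau^2/(4A^2)$. Add unused labels so that the size $\ell$ of the right alphabet is a power of 2. Let $H$ be an $\ell\times\ell$ Hadamard matrix.

Give each vertex $v$ a probability vector $\lambda_v$ on its alphabet. For each edge $e=(v,v')$, require $\lambda_{v'}$ to be the image of $\lambda_v$ under $p_e$. These constraints are linear. If they are infeasible, the formula is unsatisfiable and we stop.

Let $y\in[-1,1]^{\ell|E|}$ be the concatenation of the vectors $H\lambda_{v'}$ over all edges. Then

$$\|y\|_2^2=\ell\sum_{(v,v')\in E}\|\lambda_{v'}\|_2^2 .$$

If labels are drawn independently from the $\lambda_v$, edge $(v,v')$ is satisfied with probability $\|\lambda_{v'}\|_2^2$. So for an unsatisfiable formula, every feasible $y$ has $\|y\|_2^2\le\beta\ell|E|$. For a satisfiable formula, point masses give a feasible $y$ with all entries $\pm1$.

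We may assume that $|E|$ is large. Choose an admissible $n$ between $2\ell|E|$ and $3\ell|E|$. Let $Q\subset\mathbb R^n$ consist of the vectors

$$u=\frac A{\lfloor\sqrt n\rfloor}\,(y,-y,0,\dots,0)$$

with $y$ feasible. If the formula is satisfiable, $Q$ contains an $A$-spread vector. Otherwise, every $u\in Q$ has $\|u\|_2^2\le4A^2\beta=\tau^2$.

With the auxiliary variables $t\lambda_v$, model (9) has polynomial size. Run the algorithm on it with a rational $\delta\in[\kappa'/(2\sqrt n),\kappa'/\sqrt n]$. By (a) and (b), the formula is satisfiable exactly when the output has $t>0$ and $\|x/t-\mathbf 1\|_2>\tau$. Since $\delta^{-2}=O(n)\le L^{1+o(1)}$, both assertions follow. ∎

**Remark 2.** For an uncertain constraint the loss can be total. In the same construction, maximize $t$ subject to $\epsilon^{post}(x,Rt)\le\epsilon$. By Lemmas 3 and 4, the optimum is the nominal value 1 if the formula is satisfiable, and the worst-case value 0 otherwise. With one uncertain constraint it is thus NP-hard to distinguish an optimal NPoR of 0 from one of 1.

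## 5. *A Priori* Uncertainty Sets

We now show that the exponent 2 is attained. The central observation is that a convex combination of parameters from one of our classes again belongs to such a class. A set can therefore protect a large weight by placing one budget on a whole group of parameters, without identifying the member that carries the weight.

**Theorem 3.** *Let $\delta$ be small. Put $\alpha:=\epsilon$ in classes (Z) and (M), and $\alpha:=\epsilon-\delta$ in class (S). There is a random list of at most $\exp(C\delta^{-2}\ln^3(1/\delta))$ compact convex sets, whose distribution depends only on $n$, $\epsilon$, $\delta$ and the class, such that:*

*(i) every set in the list is safe;*

*(ii) for each fixed $w$, with probability at least $1-\delta$, some set $U$ in the list has $\rho_U(w)\le(1+\delta)V_\alpha(w)$.*

*Proof.* Let $\eta<\epsilon/10$ be of the order of a small constant times $\delta$, with $1/\eta$ an integer. Put

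$$1/a:=\lceil C_0\eta^{-1}\ln(1/\eta)\rceil,\qquad k:=a^{-2},\qquad\gamma:=\eta^2/k,\qquad r:=k^2/\eta^4 .$$

By adding parameters with zero weight, we may assume $n\ge k$.

We will use the following correction of means. Suppose $|Y|\le1$ and $|\mathbf E[Y]|\le\nu+e$ with $\nu,e\ge0$. For a suitable $e'\in[-e,e]$, the variable $Y':=(Y-e')/(1+e)$ satisfies

$$|Y'|\le1,\qquad|\mathbf E[Y']|\le\nu,\qquad|Y'-Y|\le2e. \tag{11}$$

*Construction.* Draw a random map $g:\{1,\dots,n\}\to\{1,\dots,r\}$ with $\Pr\{g(j)=g(j')\}\le1/r$ for all $j\ne j'$. The list contains one set for each choice of:

- $k$ distinct values in $\{1,\dots,r\}$, whose preimages we denote by $I_1,\dots,I_k$, with union $I$;
- numbers $b_i,\nu_i\in\{0,\gamma,\dots,1\}$ for $i\le k$, with $\nu_i=0$ in class (S);
- a number $\sigma\in\{\gamma,2\gamma,\dots,1\}$.

The number of choices is $\exp(O(k\ln(1/\eta)))$, as required.

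Let $K$ be the convex set of pairs $(u,v)\in\mathbb R^n_+\times\mathbb R^n_+$ that satisfy

$$u_j=0\ \text{ unless } j\in I_i\text{ and }\mu_j\le\nu_i\text{ for some }i,\qquad\sum_{j\in I_i}u_j\le b_i\quad\forall i,$$

$$\|v\|_\infty\le a,\qquad\sum_j(1-\mu_j^2)v_j^2\le\sigma^2,\qquad\sum_{j\in I}v_j^2\le\eta^3 .$$

Define

$$G(h):=\sup\Pr\Big\{\sum_{i=1}^kb_iY_i+sZ>h\Big\}.$$

The supremum is over $s\in[0,\sigma]$ and independent $Y_1,\dots,Y_k,Z$ with $|Y_i|\le1$ and $|\mathbf E[Y_i]|\le\nu_i$. In class (S) the $Y_i$ must also be symmetric. Choose $q>0$ with

$$G(q-2\eta)\le\epsilon-2\eta,\qquad G(q-5\eta)>\epsilon-4\eta. \tag{12}$$

For instance, $q-2\eta$ can be the least $h$ with $G(h)\le\epsilon-2\eta$. Finally, set

$$\rho(w):=\min\{qt+\mu^\top v:\ t\ge0,\ (u,v)\in tK,\ u+v\ge|w|\}. \tag{13}$$

This function is finite, convex and positively homogeneous. It therefore equals $\rho_U$ for a compact convex set $U$.

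*Proof of (i).* By Lemma 1(i), it suffices to show that $\Pr\{w^\top\xi>q+\mu^\top v\}\le\epsilon$ when $w=u+v$, $(u,v)\in K$ and $\mathbf E[\xi_j]=\mu_j$.

Put $Y_i:=\sum_{j\in I_i}u_j\xi_j/b_i$, with $Y_i:=0$ if $b_i=0$. These variables are independent and meet the conditions in the definition of $G$. We have

$$w^\top\xi=\mu^\top v+\sum_ib_iY_i+S_0+S_1,$$

where $S_0:=\sum_{j\notin I}v_j(\xi_j-\mu_j)$ and $S_1:=\sum_{j\in I}v_j(\xi_j-\mu_j)$.

Since $\mathrm{Var}\,\xi_j\le1-\mu_j^2$, Chebyshev's inequality gives $\Pr\{S_1>\eta\}\le\eta$. The sum $S_0$ is independent of the $Y_i$. Its terms are bounded by $2a$, and its variance is at most $\sigma^2$. Applying (F3) conditionally on the $Y_i$,

$$\Pr\{w^\top\xi>q+\mu^\top v\}\le2\eta+G(q-2\eta)\le\epsilon .$$

*Proof of (ii).* Assume $w\ge0$ and $\|w\|_2=1$. Let $J=\{j_1,\dots,j_k\}$ index the $k$ largest weights. Let $u$ be the restriction of $w$ to $J$, and let $v:=w-u$. Then $\|v\|_\infty\le k^{-1/2}=a$.

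The probability that $g$ is not injective on $J$ is at most $k^2/r\le\eta$. The sum of $v_j^2$ over the indices with $g(j)\in g(J)$ has expectation at most $k/r\le\eta^4$, so it exceeds $\eta^3$ with probability at most $\eta$. Assume that neither event occurs.

Consider the choice in which $I_i$ contains $j_i$, and in which $b_i$, $\nu_i$ and $\sigma$ are obtained by rounding up, by at most $\gamma$, the numbers

$$w_{j_i},\qquad\mu_{j_i},\qquad\sigma_*:=\Big(\sum_j(1-\mu_j^2)v_j^2\Big)^{1/2}.$$

Then $(u,v)\in K$, so $\rho(w)\le q+\mu^\top v$.

By (12), there are $Y_i$ and $s$ with $\Pr\{\sum_ib_iY_i+sZ>q-5\eta\}>\epsilon-4\eta$. We convert them into a member of the class.

- For the indices in $J$, obtain $\xi_{j_i}$ from $Y_i$ by (11) with $\nu=\mu_{j_i}$ and $e=\gamma$. In class (S), take $\xi_{j_i}=Y_i$. Then $|u^\top\xi-\sum_ib_iY_i|\le3k\gamma\le\eta$.
- For $j\notin J$, take $\xi_j=\mu_j+\lambda(\chi_j-\mu_j)$, where $\lambda\in[0,1]$ satisfies $\lambda\sigma_*=s':=\min\{s,\sigma_*\}$.

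Since $|s-s'|\le\gamma$, we have $\Pr\{|(s-s')Z|>\eta\}\le\eta$. By (F3), replacing $s'Z$ by $v^\top(\xi-\mu)$ costs a further $\eta$ in both threshold and probability. Altogether,

$$\Pr\{w^\top\xi>\mu^\top v+q-8\eta\}>\epsilon-6\eta .$$

Hence $\rho(w)\le V_{\epsilon-6\eta}(w)+8\eta\|w\|_2$.

In class (S), Lemma 1(ii) now gives the claim if $\eta/\delta$ is a small enough constant. In classes (Z) and (M), first apply Lemma 2 to return to level $\epsilon$. ∎

**Corollary 3.1.** *For any model (1), solve (2) for every set in the list and keep the solution $x$ with the largest robust objective value. With probability at least $1-\delta$,*

$$\mathrm{NPoR}_\epsilon(x)\le(1+\delta)\,\mathrm{NPoR}^*_\alpha .$$

*In that event $x$ is $\delta$-optimal in classes (Z) and (M), and weakly $\delta$-optimal in class (S).*

*Proof.* Let $y$ attain $\mathrm{NPoR}^*_\alpha$, and let $\zeta_R$ be the largest robust value. By Theorem 3, applied to $w(y)$,

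$$\zeta_\epsilon(x)\ge\zeta_R\ge\zeta_\alpha(y)-\delta V_\alpha(w(y)).$$

Moreover, $V_\alpha(w(y))=c^\top y-\zeta_\alpha(y)\le\zeta_N-\zeta_\alpha(y)$. ∎

The number of solves does not depend on $n$. This can fail when the distribution is known.

**Example 2.** Let $\xi_0,\dots,\xi_n$ be known to be Rademacher, and let $\epsilon=0.3$. Take the objective $x_0-\xi^\top x$. Let $X$ consist of the origin, all points $e_0+(e_i+e_j)/2$ with $1\le i<j\le n$, and one point $e_0+e_l$ with $l\in\{1,\dots,n\}$ hidden. Then $\zeta_N=1$ and $\zeta_{WC}=0$.

We have $\Pr\{\xi_0+\xi_l>0\}=1/4$ and $\Pr\{\xi_0+(\xi_i+\xi_j)/2\ge1\}=3/8$. So the hidden point has NPoR 0, and every other point has NPoR at least 1.

For any $U$, convexity allows at most one $l$ for which $\rho_U(e_0+e_l)$ is below the value of $\rho_U$ at every midpoint. Each solve therefore tests at most one value of $l$. For uniformly random $l$, a method using $N$ solves succeeds with probability at most $(N+1)/n$.

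## 6. Implementation

Formula (13) adds $O(n)$ variables, linear constraints and two second-order cone constraints to the model. The only quantity not given explicitly is $q$.

**Proposition 1.** *For models with rational data in which $X$ is a polytope, a $\delta$-optimal point (weakly $\delta$-optimal in class (S)) can be found deterministically in time $\exp(O(\delta^{-2}\ln^3(1/\delta)))$ times a polynomial in the input size.*

*Proof.* The probability defining $G$ is affine in the distribution of each $Y_i$. Every distribution on $[-1,1]$ is a mixture of distributions on at most two points with the same mean. Every symmetric distribution is a mixture of uniform distributions on pairs $\pm y$. These distributions therefore suffice in the supremum.

Round the atoms, their probabilities and $s$ to multiples of $\gamma$, preserving symmetry in class (S). Each mean changes by at most $3\gamma$. Let $\hat G(h)$ be the largest tail probability over all such grid choices with $|\mathbf E[Y_i]|\le\nu_i+3\gamma$ and $s\le\sigma$, evaluated to accuracy $\eta/2$. There are $\gamma^{-O(k)}$ choices, and each probability is a weighted sum of $2^k$ normal tails.

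Rounding moves $\sum_i b_iY_i$ by at most $\eta^2$ and $sZ$ by at most $\eta/2$, except with probability $5\eta^2$. In the other direction, (11) restores the mean bounds while moving the sum by at most $6\eta^2$. Hence

$$G(h+\eta)-\eta\le\hat G(h)\le G(h-\eta)+\eta .$$

Let $h_*=O(k)$ be the least nonnegative multiple of $\eta$ with $\hat G(h_*)\le\epsilon-3\eta$. Then $q=h_*+3\eta$ satisfies (12). If $h_*=0$, the second condition holds because $G=1$ on negative arguments.

Next, replace $K$ by a polyhedral set $K'$ with $K/(1+\delta)\subset K'\subset K$ and a lifted description of polynomial size (Ben-Tal and Nemirovski, 2001). This preserves safety, increases $\rho$ by at most a factor $1+\delta$, and makes (2) a linear program.

Finally, let $g$ run through a universal hash family of size polynomial in $n$ and $r$ (Carter and Wegman, 1979). At least one member gives the conclusion of Theorem 3(ii) for the optimal weights. Rescaling $\delta$ by a constant completes the proof. ∎

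## 7. Conclusions

For independent, bounded objective perturbations that are symmetric or have mean zero, Theorems 1 and 3 determine what repeated robust optimization can achieve at a fixed $\epsilon<1/2$. The best NPoR accuracy that $N$ counterparts can guarantee, in the weak sense and with probability $1/2$, lies between constant multiples of

$$\frac1{\sqrt{\ln N}}\qquad\text{and}\qquad\frac{(\ln\ln N)^{3/2}}{\sqrt{\ln N}} .$$

No tighter probabilistic bound, new shape of set or better updating rule can beat the first rate. The second is attained without any *a posteriori* feedback.

These are worst-case asymptotic statements. The constants are not optimized, and the list in Theorem 3 is too long for practical use. We have not removed the factor $(\ln\ln N)^{3/2}$ or determined the dependence on $\epsilon$. Nor have we shown that the upper bound holds in class (S) without the relaxation to level $\epsilon-\delta$.
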